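# Output Sparse Controllability with Nonnegative or Energy-Bounded Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study output controllability of a discrete-time linear system with $m$ inputs and $n$ outputs when at most $s$ inputs are active at a time, and the inputs are also either nonnegative or limited in energy. For nonnegative inputs, we give necessary and sufficient conditions that hold for all system matrices. In particular, sparsity can be imposed at all times if and only if it can be imposed on every set of at most $(mn^4)^n$ times. For rational data, the conditions reduce the problem to its non-sparse version, and they make it decidable when the state matrix has real eigenvalues. For an exact energy budget, we show that no algorithmic test exists. The problem is undecidable for $s=1$ and one fixed stable plant with four states and a diagonal state matrix, with only a two-row output matrix varying. The construction also gives a system whose optimal infinite-horizon actuator schedules for the smallest Gramian eigenvalue are all noncomputable. The corresponding threshold problem for the state Gramian is undecidable with two actuators.

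## I. Introduction

A sparse controller uses a few actuators at each time and may change them from one step to the next. Joseph [1] studied when such a controller can steer the output of a linear system to every value. That paper closes by asking what happens when the inputs must also be nonnegative or have bounded energy. We answer both questions. Nonnegativity admits an exact characterization, whereas an exact energy budget admits no algorithmic test.

### A. Practical Context and Examples

*1) One-directional actuation:* A heater cannot cool, and an administered drug cannot be withdrawn. If the devices share a supply or a communication channel, their inputs are both nonnegative and sparse. Often only a few temperatures or concentrations matter, so the relevant notion is output controllability.

*2) Battery-powered networks:* A rank condition ensures that a target can be reached, but does not bound the cost. An operator needs to know whether a given energy budget suffices for all targets of a given size, and which actuator schedule uses that budget best.

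### B. Related Literature

*1) Sparse controllability:* Joseph and Murthy [2] characterized state controllability with sparse inputs. Joseph [3] did the same for nonnegative sparse inputs and listed the output version as open. For outputs and inputs of either sign, [1] gives necessary conditions and, separately, sufficient conditions. The survey [4] reviews these results.

*2) Actuator scheduling:* Schedules with good Gramian metrics are designed in [5] under an average sparsity constraint, and in [6], [7] under a constraint at every step. These works fix a finite horizon. We consider the best performance over all horizons.

*3) Convex relaxation:* Discrete-time lossless convexification yields inputs that may violate a nonconvex constraint at a few times [8]. Our conditions allow no violation. Choosing one column per time so that the resulting cone contains a target is a colourful linear program [9]. We combine Tverberg's theorem [10] with a disjointness argument in the style of the sunflower lemma [11].

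*4) Undecidability:* Exact thresholds for the joint spectral radius are undecidable [12]. So is point-to-point reachability of linear systems whose input set is a finite union of affine subspaces [13]. Encoding words as digits of real numbers is a standard technique. It underlies undecidability results for self-affine sets [14] and the study of discounted sums [15]; see [16] for undecidability with several discount factors. We apply it to queue machines, which go back to Post [17].

### C. Our Contributions

Section II gives the model. Section III characterizes output controllability with nonnegative sparse inputs (Theorem 1) and gives a decision procedure for rational systems with real eigenvalues (Corollary 1). Section IV proves undecidability under an exact energy budget (Theorem 2) and derives consequences for infinite-horizon scheduling (Theorem 3). Section V compares these results with known ones. The main proofs are in the appendices.

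*Notation:* The column space of a matrix is $\mathcal{CS}\{\cdot\}$. The cone generated by a set of vectors consists of their finite nonnegative combinations. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean norm and inner product, also for sequences. The $i$th unit vector is $e_i$. A matrix is stable if its spectral radius is less than one.

## II. Output Sparse Controllability Under Constraints

Consider the system
$$x_k=Ax_{k-1}+Bu_k,\qquad y_k=Cx_k, \tag{1}$$
with $x_k\in\mathbb R^N$, $u_k\in\mathbb R^m$ and $y_k\in\mathbb R^n$. An input is $s$-sparse if it has at most $s$ nonzero entries, where $1\le s\le m$. Put $G_k=CA^kB$, and let $g_{k,j}$ be its $j$th column. Then
$$y_K=CA^Kx_0+\sum_{k=0}^{K-1}G_ku_{K-k}. \tag{2}$$
We call $k$ the *lag* of the input $u_{K-k}$. A *schedule* is a finite or infinite sequence $\sigma=(\mathcal S_0,\mathcal S_1,\ldots)$ of $s$-element subsets of $\{1,\ldots,m\}$. The set $\mathcal S_k$ lists the actuators available at lag $k$.

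The system is *nonnegative output $s$-sparse controllable* if, for all $x_0$ and $y_f$, some finite sequence of nonnegative $s$-sparse inputs gives $y_K=y_f$. The horizon $K$ may depend on $x_0$ and $y_f$.

The *energy* of an input sequence is $\sum_k\|u_k\|^2$. In statements about energy, $x_0=0$ and the inputs may have either sign. The system is *output $s$-sparse controllable with energy $E$* if, for some $K$, every $y$ with $\|y\|\le1$ can be reached at time $K$ by $s$-sparse inputs of energy at most $E$. The *worst-case energy* is
$$E^*=\sup_{\|y\|=1}\ \inf\Big\{\sum_{k=1}^K\|u_k\|^2:\ K\ge1,\ y_K=y,\ \text{all } u_k \text{ are } s\text{-sparse}\Big\}.$$

For a finite schedule, or for any schedule when $A$ is stable, the Gramian is
$$M_\sigma=\sum_k\sum_{j\in\mathcal S_k}g_{k,j}g_{k,j}^{\mathsf T}.$$
If $\sigma$ is finite and $M_\sigma$ is nonsingular, the least energy needed to reach $y$ under $\sigma$ is $y^{\mathsf T}M_\sigma^{-1}y$.

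## III. Necessary and Sufficient Conditions for Nonnegative Inputs

Let $W=[A^{N-1}B\ \cdots\ B]$ and $\mathcal V=\mathcal{CS}\{CA^NW\}$. For a finite schedule $\sigma$, let $\mathcal Q_\sigma$ be the cone generated by its columns $g_{k,j}$, $j\in\mathcal S_k$. We call a schedule of length $L\ge N$ *admissible* if every $z\in\mathbb R^n$ satisfying
$$z^{\mathsf T}g_{k,j}\le0\quad\text{whenever } (k<L,\ j\in\mathcal S_k)\ \text{ or }\ (k\ge L,\ 1\le j\le m) \tag{3}$$
is orthogonal to $\mathcal V$.

**Theorem 1.** *For any real system (1) and $1\le s\le m$, the following are equivalent.*

1. *The system is nonnegative output $s$-sparse controllable.*
2. *There is a single horizon $K$ at which every output can be reached from every initial state by nonnegative $s$-sparse inputs.*
3. *For every set $\mathcal T$ of at most $(mn^4)^n$ lags, every output can be reached from $x_0=0$ by nonnegative inputs that are required to be $s$-sparse only at the lags in $\mathcal T$.*
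4. *For every $L\ge N$, the cones $\mathcal Q_\sigma+\mathcal V$ of the admissible schedules of length $L$ cover $\mathbb R^n$.*

*Proof.* See Appendix A. ∎

By Condition 3, any loss of controllability caused by sparsity can be traced to a bounded number of lags. The bound depends on neither the state dimension nor the system matrices.

### A. Geometric Intuition

Suppose that an input sequence reaches a target but needs two actuators at once. With only one such sequence, the conflict may be unavoidable. With many such sequences, whose conflicts occur at different times, we can divide them into two groups that have the same weighted average effect. The first group then supplies the effect of one actuator, and the second group that of the other. So only conflicts that cannot be moved to many different times matter.

The next example shows that these conflicts can occur at any lag.

**Example 1.** Fix an integer $L\ge 0$ and let $G_k=(1-2(k-L)^2)I_2$. This sequence has a realization with $N=6$ in which all eigenvalues of $A$ equal one. The system is output controllable with nonnegative inputs, and also with $1$-sparse inputs. However, an output coordinate can be increased by a nonnegative input only at lag $L$. Reaching $(1,1)^{\mathsf T}$ from the origin therefore needs both actuators at that lag. The system is not nonnegative output $1$-sparse controllable, and Condition 3 fails for $\mathcal T=\{L\}$.

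### B. Computational Complexity

**Corollary 1.** *Consider systems with rational matrices.*

1. *Deciding nonnegative output $s$-sparse controllability is Turing equivalent to deciding its non-sparse case $s=m$.*
2. *The problem is decidable when all eigenvalues of $A$ are real.*
3. *It is NP-hard for $m=2$, $s=1$ and nilpotent $A$.*
4. *An algorithm for arbitrary $A$ would decide the Positivity Problem.*

*Proof.* See Appendix B. ∎

Part 2 covers symmetric state matrices, such as the undirected networks considered in [1]. The Positivity Problem asks whether all terms of an integer linear recurrence sequence are nonnegative. To our knowledge, its decidability remains open [13], [18]. By Part 1, sparsity adds no obstacle to decidability beyond those of the non-sparse problem.

### C. Additional Insights

*1) When one actuator suffices:* Suppose that for each $z\ne0$, the vector $z^{\mathsf T}G_k$ has a positive entry for infinitely many $k$. Then the columns beyond any given lag generate $\mathbb R^n$ as a cone, so Condition 3 holds with $s=1$.

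*2) Horizon:* The horizon in Condition 2 cannot be bounded in terms of the dimensions. The scalar system $G_k=1-2(k-L)^2$ has $N=3$ and is controllable with nonnegative inputs, but it needs $K>L$.

## IV. Bounded Energy

**Theorem 2.** *There are a rational $\gamma\in(0,1)$, an integer $m$ and a matrix $B\in\mathbb Q^{4\times m}$ with the following property. Let*
$$A=\operatorname{diag}(\gamma,\gamma^3,\gamma,\gamma^3),\qquad s=1,\qquad E=1-\gamma^2.$$
*From any Turing machine and its input, one can compute $C\in\mathbb Q^{2\times4}$ such that:*

1. *If the machine accepts, the system is output $1$-sparse controllable with energy $E$, and $E^*<E$.*
2. *If the machine runs forever, then $E^*=E$, but every finite $1$-sparse input sequence reaching $e_1$ has energy greater than $E$.*
3. *If the machine rejects, then $E^*>E$.*

*Hence, for this fixed pair $(A,B)$, it is undecidable from $C$ whether the system is output $1$-sparse controllable with energy $E$. It is also undecidable whether $E^*\le E$.*

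*Proof.* See Appendix C. ∎

In Cases 2 and 3, the proof exhibits one target that cannot be reached with energy $E$. So undecidability persists if the horizon may depend on the target. For a fixed horizon, the problem is decidable by Tarski's theorem [19]. Consequently, no computable function of $C$ bounds the horizon needed by the controllable instances.

### A. Geometric Intuition

Suppose that all actuators affect the first output in the same way. Then the first diagonal entry of $M_\sigma$ does not depend on the schedule. Its reciprocal is a lower bound on the energy needed to reach $e_1$, and the bound is tight exactly when the off-diagonal entry vanishes.

We make that entry a sum of two series with ratios $\rho$ and $\rho^2$. In base $1/\rho$, the choice at lag $k$ then affects digits near positions $k$ and $2k$. A queue that reads one letter and writes two has the same timing, since what it writes at step $k$ is read near step $2k$. The off-diagonal entry can therefore check an entire computation. A further small mode rewards acceptance, but by less than the cost of any false step leading to it.

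### B. Design of Sparse Control Inputs

For stable $A$, the Gramian depends continuously on the infinite schedule, and the space of schedules is compact in the product topology. So a schedule maximizing $\lambda_{\min}(M_\sigma)$ exists. It need not be computable.

**Theorem 3.** *Let $s=1$ and consider infinite schedules.*

1. *For every infinite computable binary tree, there is a rational system with three states, two outputs and a stable diagonal $A$ whose maximizers of $\lambda_{\min}(M_\sigma)$ are in bijection with the infinite paths of the tree. The bijection is computable in both directions. In particular, for some such system, no maximizer is computable, and so none is eventually periodic.*
2. *Given a stable $A\in\mathbb Q^{N\times N}$, $B\in\mathbb Q^{N\times2}$ and $\theta\in\mathbb Q$, with $C=I$ and $N$ part of the input, it is undecidable whether some schedule has $\lambda_{\min}(M_\sigma)\ge\theta$. With a given $C\in\mathbb Q^{2\times N}$ instead, the same holds for each of the conditions $\det M_\sigma\ge\theta$ and $\operatorname{Tr}M_\sigma^{-1}\le\theta$.*

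*Proof.* See Appendix D. ∎

Theorems 2 and 3 concern exact thresholds and exact optimizers. They do not rule out approximation. For a stable rational system, truncating the schedules computes $\max_\sigma\lambda_{\min}(M_\sigma)$ to any prescribed accuracy.

## V. Comparison with Existing Results

*1) State controllability with nonnegative sparse inputs:*

**Theorem A** ([3, Theorem 1]). *The pair $(A,B)$ is controllable with nonnegative $s$-sparse inputs if and only if it is controllable with nonnegative inputs and $s\ge N-\operatorname{Rank}A$.*

For states, the two constraints can thus be tested separately. Example 1 shows that this fails for outputs, even when $A$ is nonsingular. Theorem 1 describes how the constraints interact, and Corollary 1 shows that the polynomial-time test of [3] has no output analogue unless P = NP.

*2) Output controllability with sparse inputs:*

**Theorem B** ([1, Corollary 2]). *If $\operatorname{Rank}(CW)=n$ and $s\ge\min\{m,N-\operatorname{Rank}A\}$, the system is output $s$-sparse controllable.*

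The matrix $A$ in Theorem 2 is nonsingular. Without the energy budget, one rank computation therefore settles every instance of that theorem.

*3) Reachability with nonconvex input sets:*

**Theorem C** ([13, Theorem 2.1]). *Point-to-point reachability is undecidable for linear systems whose input set is a finite union of affine subspaces.*

The reduction in [13] uses affine offsets and states that count how often each control is applied. Theorem 2 uses the ordinary sparsity constraint, a quadratic budget and one fixed stable plant. It also concerns controllability over a ball of targets.

## VI. Conclusion

We characterized output controllability with nonnegative sparse inputs for all linear systems, and proved it decidable for rational systems with real eigenvalues. With an exact energy budget, the problem is undecidable even for a fixed diagonal plant with four states. It remains open to determine the exact complexity of the decidable case and the smallest state dimension at which the energy problem becomes undecidable.

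## Appendix A: Proof of Theorem 1

We use the following known results.

- *Tverberg's theorem* [10]: Any list of at least $(r-1)(d+1)+1$ points in $\mathbb R^d$ can be split into $r$ groups whose convex hulls have a common point.
- *Carathéodory's theorem* [20]: A nonnegative combination of vectors in $\mathbb R^n$ is a nonnegative combination of at most $n$ of them.
- *Two polyhedral facts* [20]: Let $\mathcal Q$ be a polyhedral cone and $\mathcal V$ a subspace. If $\mathcal Q\cap(y+\mathcal V)$ is nonempty, it is the sum of a bounded polytope and $\mathcal Q\cap\mathcal V$. Also, $(\mathcal Q\cap\mathcal V)^\circ=\mathcal Q^\circ+\mathcal V^\perp$, where $^\circ$ denotes the polar cone.

In this appendix, inputs are nonnegative and "reachable" means reachable from $x_0=0$. We first confine each obstruction to a few lags. We then show that finitely many schedules suffice, and finally prove the equivalences.

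### A. Locating the Obstruction

**Lemma 1.** *If $y$ is not reachable by $s$-sparse inputs, there is a set $\mathcal T$ of at most $(mn^4)^n$ lags such that $y$ is not reachable by inputs that are $s$-sparse on $\mathcal T$.*

*Proof.* For $m=1$, take $\mathcal T=\emptyset$. Assume $m\ge2$. Call a set of pairs $(k,j)$ *sparse* if it has at most $s$ pairs at each lag. Call it a *support* if it has at most $n$ pairs and the cone of its columns contains $y$. By hypothesis, no support is sparse.

Fix a sparse set $\mathcal F$ with $|\mathcal F|<n$. An *extension* of $\mathcal F$ is a support $\mathcal E\supseteq\mathcal F$ such that $\mathcal E\setminus\mathcal F$ uses no lag of $\mathcal F$. We claim that there are no $n^3$ extensions $\mathcal E_l$ for which the sets $\mathcal E_l\setminus\mathcal F$ use pairwise disjoint sets of lags.

Suppose that there are. For each $l$, write
$$y=h_l+p_{l,1}+\cdots+p_{l,n}, \tag{4}$$
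where $h_l$ is in the cone of $\mathcal F$, and each $p_{l,i}$ is zero or a positive multiple of one column of $\mathcal E_l\setminus\mathcal F$. Since $n^3\ge(n-1)(n^2+1)+1$, Tverberg's theorem applies to the points $(p_{l,1},\ldots,p_{l,n})\in\mathbb R^{n^2}$. It gives disjoint groups $\mathcal I_1,\ldots,\mathcal I_n$ and weights $\lambda_l\ge0$, summing to one on each group, such that
$$\sum_{l\in\mathcal I_1}\lambda_lp_{l,i}=\sum_{l\in\mathcal I_i}\lambda_lp_{l,i}\qquad(1\le i\le n).$$
Averaging (4) over $\mathcal I_1$ yields
$$y=\sum_{l\in\mathcal I_1}\lambda_lh_l+\sum_{i=1}^n\sum_{l\in\mathcal I_i}\lambda_lp_{l,i}.$$
Each $l$ contributes at most one column outside $\mathcal F$. These columns have distinct lags, none of which is used by $\mathcal F$. So this representation is sparse, a contradiction. The claim follows.

Choose a maximal family of extensions with this disjointness property. Let $\mathcal T(\mathcal F)$ contain the lags of $\mathcal F$ and of all members of the family. Then $|\mathcal T(\mathcal F)|\le n+(n^3-1)n=n^4$. Moreover,
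$$\text{every support }\mathcal E\supseteq\mathcal F\text{ has a pair outside }\mathcal F\text{ with lag in }\mathcal T(\mathcal F). \tag{5}$$
For an extension, this follows from maximality and $\mathcal E\ne\mathcal F$. Any other such support has an additional pair at a lag of $\mathcal F$.

Now build a tree with root $\emptyset$. The children of a node $\mathcal F$ with $|\mathcal F|<n$ are the sparse sets obtained by adding one new pair with lag in $\mathcal T(\mathcal F)$. Let $\mathcal T$ be the union of $\mathcal T(\mathcal F)$ over the nodes with $|\mathcal F|<n$. Then
$$|\mathcal T|\le n^4\sum_{d=0}^{n-1}(mn^4)^d\le(mn^4)^n.$$

Suppose that $y$ is reachable by inputs that are $s$-sparse on $\mathcal T$. Carathéodory's theorem gives a support $\mathcal E$ that is sparse on $\mathcal T$. Take a largest node $\mathcal F\subseteq\mathcal E$. Since $\mathcal F$ is sparse and $\mathcal E$ is not, $|\mathcal F|<n$. Add to $\mathcal F$ the pair given by (5). The result is a subset of $\mathcal E$ with all its lags in $\mathcal T$, so it is sparse. It is therefore a larger node, a contradiction. ∎

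### B. Schedules Whose Cones Contain $\mathcal V$

Let $B_j$ be the $j$th column of $B$ and $\mathcal K_j=\operatorname{span}\{A^iB_j:0\le i<N\}$. The spaces $A^k\mathcal K_j$ decrease with $k$ and are constant for $k\ge N$. Hence every column at a lag $k\ge N$ lies in $\mathcal V$. Also, take any window of $Nm$ consecutive lags, all at least $N$. If we use each actuator for $N$ consecutive lags of the window, the selected columns span $\mathcal V$.

**Lemma 2.** *Suppose that every output is reachable by $s$-sparse inputs. Then for every $y$, there is a finite schedule $\sigma$ with $y\in\mathcal Q_\sigma$ and $\mathcal V\subseteq\mathcal Q_\sigma$.*

*Proof.* Interiors are taken relative to $\mathcal V$. Choose $n(n+1)+1$ disjoint windows as above. Let $t_l$ be the sum of the selected columns in window $l$. It is an interior point of their cone. By Tverberg's theorem, the windows split into $n+1$ groups such that one point $t$ is a convex combination of the $t_l$ in each group. Let $\mathcal D_i$ be the cone of all selected columns in group $i$. Then $t$ is interior to every $\mathcal D_i$.

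For each positive integer $\nu$, the vector $y-\nu t$ has a sparse representation with at most $n$ columns. Write it as
$$y-\nu t=h_\nu+p_\nu,$$
where $h_\nu$ uses lags below $N$ and $p_\nu\in\mathcal V$ uses the remaining lags. Restrict $\nu$ to an infinite set on which $h_\nu\in\mathcal Q_\pi$ for one schedule $\pi$ of length $N$. Since $h_\nu\in\mathcal Q_\pi\cap(y+\mathcal V)$, we have $h_\nu=b_\nu+r_\nu$, with $b_\nu\in y+\mathcal V$ bounded and $r_\nu\in\mathcal Q_\pi\cap\mathcal V$.

Fix $\nu$ so large that $t'=\nu t+b_\nu-y$ is interior to every $\mathcal D_i$. The at most $n$ lags of $p_\nu$ avoid the windows of some group $i$. So one finite schedule $\sigma$ contains $\pi$, the columns of $p_\nu$ and the selected columns of group $i$.

The cone $\mathcal Q_\sigma$ contains a neighborhood of $t'$ in $\mathcal V$. It also contains $r_\nu+p_\nu=-t'$. Thus it contains a neighborhood of zero in $\mathcal V$, and hence all of $\mathcal V$. Finally, $y=h_\nu+p_\nu+\nu t\in\mathcal Q_\sigma$. ∎

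### C. The Equivalences

For $L\ge N$, let $\mathcal C_L\subseteq\mathcal V$ be the cone generated by all columns at lags $k\ge L$.

**Lemma 3.** *A schedule $\sigma$ of length $L\ge N$ is admissible if and only if*
$$(\mathcal Q_\sigma\cap\mathcal V)+\mathcal C_L=\mathcal V. \tag{6}$$

*Proof.* If (6) holds, any $z$ satisfying (3) is nonpositive on $\mathcal V$, and so is orthogonal to it.

If (6) fails, its left side is a convex cone properly contained in $\mathcal V$. Some nonzero $z_0\in\mathcal V$ is nonpositive on that cone. Write $z_0=z+w$ with $z\in\mathcal Q_\sigma^\circ$ and $w\in\mathcal V^\perp$. The linear forms given by $z$ and $z_0$ agree on $\mathcal V$. So $z$ satisfies (3) and is not orthogonal to $\mathcal V$. ∎

The implications $2\Rightarrow1\Rightarrow3$ are immediate. Assume Condition 3. By Lemma 1, every output is reachable by $s$-sparse inputs, so Lemma 2 applies.

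Each schedule $\sigma$ from Lemma 2 satisfies $\mathcal Q_\sigma=\mathcal Q_\pi+\mathcal V$, where $\pi$ consists of its first $N$ sets. There are finitely many such cones, and they cover $\mathbb R^n$. Keep one schedule for each cone, and let $K$ be the largest of their lengths. Every vector $y_f-CA^Kx_0$ is then reachable at time $K$. By (2), Condition 2 holds.

Next, fix $L\ge N$ and $y$. Extend or truncate the schedule from Lemma 2 to a schedule $\sigma'$ of length $L$. Then
$$\mathcal V\cup\{y\}\subseteq\mathcal Q_\sigma\subseteq\mathcal Q_{\sigma'}+\mathcal C_L\subseteq\mathcal Q_{\sigma'}+\mathcal V.$$
So $\sigma'$ is admissible and $y\in\mathcal Q_{\sigma'}+\mathcal V$. This gives Condition 4.

Finally, assume Condition 4. Given $\mathcal T$, choose $L\ge N$ larger than all its lags. By Lemma 3, every $y$ lies in $\mathcal Q_\sigma+\mathcal C_L$ for some schedule of length $L$. The corresponding inputs are $s$-sparse on $\mathcal T$, which gives Condition 3. ∎

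## Appendix B: Proof of Corollary 1

*Part 1.* The non-sparse problem is a special case. Conversely, suppose that we can decide it. By Theorem 1 with $s=m$, it asks whether the columns of the matrices $G_k$ generate the output space as a cone.

If $\mathcal V=\{0\}$, all schedules are admissible. Otherwise, compute a rational matrix $H$ whose columns generate $\mathcal Q_\sigma\cap\mathcal V$, and a rational matrix $\Pi$ mapping $\mathcal V$ isomorphically onto $\mathbb R^{\dim\mathcal V}$. Then (6) is the non-sparse problem for
$$\big(\operatorname{diag}(A,0),\ \operatorname{diag}(B,I),\ \Pi\,[\,CA^L\ \ H\,]\big). \tag{7}$$
So we can decide admissibility. Whether finitely many rational polyhedral cones cover $\mathbb R^n$ is also decidable [19].

For $L=N,N+1,\ldots$, test Condition 2 with $K=L$ and Condition 4 with this $L$. Answer yes if the first test succeeds, and no if the second fails. By Theorem 1, the procedure terminates with the correct answer.

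*Part 2.* If $A$ has real eigenvalues, so does the state matrix in (7). It therefore suffices to decide the non-sparse problem for such matrices. A positive answer is certified by finitely many columns that generate $\mathbb R^n$. A negative answer means that some $z\ne0$ satisfies $z^{\mathsf T}G_k\le0$ for all $k$. We certify this by a dominant-term argument of the kind used in [13], [21].

For each $j$ and $\iota\in\{0,1\}$, the Jordan form gives
$$z^{\mathsf T}g_{N+\iota+2i,\,j}=\sum_pc_p(z)\phi_p(i).$$
Each $\phi_p(i)$ has the form $i^d\lambda^i$ with $\lambda>0$ algebraic. Each $c_p$ is a linear form with computable real algebraic coefficients. Order the distinct functions so that $\phi_q/\phi_p\to0$ for $q>p$. For any integer $J\ge1$, we can compute $I_J$ such that all these ratios are at most $1/J$ for $i\ge I_J$.

Now ask whether some $z\ne0$ satisfies both of the following:

- $z^{\mathsf T}G_k\le0$ for all $k<N+2I_J$.
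- For each $j$ and $\iota$, either all $c_p(z)$ vanish, or the first nonzero one satisfies $c_p(z)+J^{-1}\sum_{q>p}|c_q(z)|\le0$.

This question is decidable [19]. Any such $z$ satisfies $z^{\mathsf T}G_k\le0$ for all $k$. Conversely, if $z\neq 0$ satisfies all those inequalities, its first nonzero coefficients are negative, so it passes the test for large $J$. Searching for both kinds of certificate decides the problem.

*Part 3.* Take a formula in conjunctive normal form with $n$ clauses. Assign one lag to each variable. Its two columns are the indicator vectors of the clauses satisfied by the two truth values. Add $n$ further lags, the $i$th of which has both columns equal to $-e_i$. Set all later columns to zero. This sequence has a nilpotent realization of polynomial size.

Reaching $(1,\ldots,1)^{\mathsf T}$ from the origin with $s=1$ requires a satisfying assignment. Conversely, the columns of a satisfying assignment sum to a strictly positive vector. Together with the vectors $-e_i$, they generate $\mathbb R^n$.

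*Part 4.* Given a linear recurrence sequence $(a_k)$, realize the scalar sequence $1,a_0,a_1,\ldots$ as $(G_k)$. This system is output controllable with nonnegative inputs exactly when some $a_k$ is negative. ∎

## Appendix C: Proof of Theorem 2

We simulate a Turing machine by a queue machine and express each infinite run by one scalar equation. We then build the system and estimate its energy.

### A. Queue Machines

A queue machine has finitely many states, letters and instructions $\tau=(p_\tau,a_\tau,q_\tau,b_\tau,c_\tau)$. Instruction $\tau$ applies when the state is $p_\tau$ and the first letter of the queue is $a_\tau$. It removes that letter, appends the two letters $b_\tau c_\tau$, and changes the state to $q_\tau$. The machine starts in a state $q_{\rm in}$ with a word $w=w_0\cdots w_{\ell-1}$, where $\ell\ge1$. A *run* is an infinite sequence of successively applicable instructions.

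We recall the simulation of a Turing machine. Let its tape be infinite only to the left. Write a configuration as $X_1\cdots X_r\#$, with the machine state recorded in the scanned cell. The next content $X_i'$ of a cell depends only on that cell and its two neighbors.

The queue machine remembers the last two configuration letters read, taking them to be blanks at the start of a pass. On reading $X_i$, it appends $X'_{i-1}$ and a filler letter. On reading $\#$, it appends $X'_r\#$ and starts a new pass. On reading a filler, it keeps its state and appends two fillers. Apart from fillers, each pass produces the next configuration $X'_0\cdots X'_r\#$.

There is no instruction for a letter that carries the rejecting state. A letter that carries the accepting state sends the queue machine to its own accepting state. It stays there forever, appending two fillers whatever it reads.

Apply this to a fixed universal deterministic Turing machine. We obtain a fixed deterministic queue machine, and the computation to be simulated determines only $w$. There are three possibilities: its run visits the accepting state, its run never does, or it stops without accepting and has no run.

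### B. One Equation for a Run

Label both the states and the letters by integers in $\{1,\ldots,P\}$. For an arbitrary instruction sequence $\sigma=(\tau_0,\tau_1,\ldots)$, write
$$z_0z_1z_2\cdots=w\,b_{\tau_0}c_{\tau_0}\,b_{\tau_1}c_{\tau_1}\cdots.$$
With $q_{\tau_{-1}}=q_{\rm in}$, define the integer *defects*
$$D_k=(p_{\tau_k}-q_{\tau_{k-1}})+P\,(a_{\tau_k}-z_k). \tag{8}$$
Then $|D_k|<P^2$, and $D_k=0$ exactly when both differences vanish.

If $\tau_0,\ldots,\tau_{k-1}$ have been executed, the state is $q_{\tau_{k-1}}$ and the queue is $z_k\cdots z_{\ell+2k-1}$. By induction, $\tau_0,\ldots,\tau_k$ can be executed if and only if $D_0=\cdots=D_k=0$.

For $0<\rho<1$, put
$$\alpha_\tau=p_\tau-\rho q_\tau+Pa_\tau,\qquad\beta_\tau=-P(b_\tau+\rho c_\tau),\qquad t=q_{\rm in}+P\sum_{i<\ell}w_i\rho^i.$$
Multiplying (8) by $\rho^k$ and summing gives
$$v_\sigma:=\sum_{k\ge0}D_k\rho^k=\sum_{k\ge0}\big(\alpha_{\tau_k}\rho^k+\beta_{\tau_k}\rho^{\ell+2k}\big)-t. \tag{9}$$

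Suppose that $\rho\le1/4$, that $(D_k)$ is any integer sequence with $|D_k|\le1/(4\rho)$, and that $d$ is the index of its first nonzero term. Then
$$\Big|\sum_kD_k\rho^k\Big|\ge\rho^d\Big(1-\frac1{4(1-\rho)}\Big)\ge\frac{\rho^d}{2}. \tag{10}$$
Take $\gamma=1/(2P)$ and $\rho=\gamma^2$. Then $v_\sigma=0$ if and only if $\sigma$ is a run.

### C. The System

Use one actuator for each instruction, so that infinite schedules are instruction sequences. Let $\delta_\tau=1$ if $p_\tau$ is the accepting state, and $\delta_\tau=0$ otherwise. The column of $B$ for $\tau$ is
$$B_\tau=(1,\ \delta_\tau,\ \alpha_\tau,\ \beta_\tau)^{\mathsf T}.$$
Neither $A$ nor $B$ depends on $w$.

Put $\alpha'_\tau=\alpha_\tau-(1-\rho)t$ and $\beta'_\tau=\rho^\ell\beta_\tau$. Since $1/\rho$ is an integer, $\alpha'_\tau\in\rho^\ell\mathbb Z$. Since $0<P\rho c_\tau<1$, we have $\beta'_\tau\notin\rho^\ell\mathbb Z$. Thus $\alpha'_\tau+\beta'_\tau\ne0$, and we may define
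$$\kappa=\frac{2}{\min_\tau|\alpha'_\tau+\beta'_\tau|},\qquad H=1+2\max_\tau\big(|\alpha'_\tau|+|\beta'_\tau|\big),\qquad\varepsilon=\frac1{100H^2},$$
$$C=\begin{bmatrix}1&\varepsilon&0&0\\-\kappa(1-\rho)t&0&\kappa&\kappa\rho^\ell\end{bmatrix}.$$

For a schedule $\sigma$, define the sequences
$$f^0_k=\gamma^k,\qquad r_k=\delta_{\tau_k}\gamma^{3k},\qquad f=f^0+\varepsilon r,\qquad h_k=\alpha'_{\tau_k}\gamma^k+\beta'_{\tau_k}\gamma^{3k}.$$
Then $g_{k,\tau_k}=(f_k,\kappa h_k)^{\mathsf T}$, so
$$M_\sigma=\begin{bmatrix}\|f\|^2&\kappa\langle f,h\rangle\\ \kappa\langle f,h\rangle&\kappa^2\|h\|^2\end{bmatrix}.$$
Write $\omega=\|f^0\|^2=1/E\le4/3$. From (9) and the definitions,
$$\langle f^0,h\rangle=v_\sigma,\qquad\|h\|\le H,\qquad\kappa\|h\|\ge2,\qquad\|r\|^2\le\langle f^0,r\rangle. \tag{11}$$

### D. Energy Estimates

*The machine accepts.* Let $\sigma$ be its run. Then $v_\sigma=0$ and $r\ne0$. By (11), the diagonal entries of $M_\sigma-\omega I$ are at least $2\varepsilon\|r\|^2$ and $\kappa^2\|h\|^2/2$. Its off-diagonal entry is $\kappa\varepsilon\langle r,h\rangle$. Therefore,
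$$\det(M_\sigma-\omega I)\ge(\varepsilon-\varepsilon^2)\kappa^2\|r\|^2\|h\|^2>0.$$
Hence $\lambda_{\min}(M_\sigma)>\omega$, and the same holds for some finite truncation of $\sigma$. That truncation reaches every unit output with energy at most a constant smaller than $E$. This proves Case 1.

*The machine does not accept.* Any finite $1$-sparse input sequence follows some infinite schedule $\sigma$. Let $u$ be its finitely supported sequence of amplitudes, indexed by lag. Reaching $e_1$ means that $\langle u,f\rangle=1$ and $\langle u,h\rangle=0$. By the Cauchy–Schwarz inequality,
$$\|u\|^2\Delta_\sigma\ge1,\qquad\text{where }\ \Delta_\sigma=\|f\|^2-\frac{\langle f,h\rangle^2}{\|h\|^2}. \tag{12}$$

Suppose that $\sigma$ is not a run, and let $d$ be the index of its first nonzero defect. The first $d$ instructions can be executed, so $r_k=0$ for $k<d$. Consequently,
$$\|r\|^2\le\langle f^0,r\rangle\le2\rho^{2d},\qquad\|f\|^2\le\omega+6\varepsilon\rho^{2d}.$$
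By (10) and (11),
$$|\langle f,h\rangle|\ge\rho^d/2-2\varepsilon H\rho^d\ge\rho^d/4.$$
It follows that
$$\Delta_\sigma\le\omega+\Big(\frac6{100}-\frac1{16}\Big)\frac{\rho^{2d}}{H^2}<\omega. \tag{13}$$

If the machine rejects, (13) holds for every schedule. The function $\Delta_\sigma$ is continuous on the compact space of schedules, so its maximum is less than $\omega$. By (12), $E^*>E$. This proves Case 3.

If the machine runs forever, its run has $r=0$ and $v_\sigma=0$. So $M_\sigma=\operatorname{diag}(\omega,\kappa^2\|h\|^2)$, whose smallest eigenvalue is $\omega$. Truncating the run gives $E^*\le E$. For this schedule, $\Delta_\sigma=\omega$, and equality in (12) would make $u$ a nonzero multiple of $f^0$. That is impossible because $u$ is finitely supported. All other schedules satisfy (13). Thus every finite input sequence reaching $e_1$ has energy greater than $E$, and $E^*=E$. This proves Case 2.

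A test for controllability with energy $E$ would decide acceptance, and a test for $E^*\le E$ would decide rejection. Neither test can exist. ∎

## Appendix D: Proof of Theorem 3

### A. Optimal Schedules

Consider a nondeterministic Turing machine that guesses bits one at a time. After each guess, it checks deterministically whether the current string belongs to the tree, and rejects if it does not. It never accepts.

Let each guess change the state without moving the head. In the simulation of Appendix C, a guess is then a choice between two instructions when the scanned cell is rewritten. So the runs correspond bijectively to the infinite paths of the tree, computably in both directions.

Build the system of Appendix C. All $\delta_\tau$ vanish, so the second state variable can be deleted, and
$$M_\sigma=\begin{bmatrix}\omega&\kappa v_\sigma\\ \kappa v_\sigma&\kappa^2\|h\|^2\end{bmatrix},\qquad\kappa^2\|h\|^2>\omega.$$
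Hence $\lambda_{\min}(M_\sigma)\le\omega$, with equality exactly when $\sigma$ is a run. The tree has an infinite path by König's lemma, so the maximizers are precisely the runs. Finally, Kleene constructed an infinite computable binary tree with no computable infinite path; see [22]. This proves Part 1.

### B. Two Actuators

Take the universal queue machine of Appendix C, with instructions $1,\ldots,m_0$. It is undecidable whether it has a run from a given word $w$.

*Step 1: Encoding instructions by bits.* Let $x_{k,\tau}\in\{0,1\}$ be arbitrary. In (8) and in the definition of $z_k$, replace $p_{\tau_k}$ by $\sum_\tau x_{k,\tau}p_\tau$, and do the same for the other four components. The resulting integers satisfy $|D_k|<\Lambda:=3m_0P^2$. Put
$$D'_k=D_k+\Lambda\Big(\sum_\tau x_{k,\tau}-1\Big).$$
Then $|D'_k|\le2\Lambda m_0$. All $D'_k$ vanish exactly when the bits select one instruction for each $k$ and these instructions form a run.

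Now take $\rho=1/(8\Lambda m_0)$, and define $\alpha_\tau$, $\beta_\tau$ and $t$ with this value. Set $t'=t+\Lambda/(1-\rho)$ and
$$\psi_{km_0+\tau}=(\alpha_\tau+\Lambda)\rho^k+\beta_\tau\rho^{\ell+2k},\qquad\psi_0=\sum_{i\ge1}\psi_i-2t'.$$
Let $\zeta_0=1$ and $\zeta_{km_0+\tau}=2x_{k,\tau}-1$. The calculation leading to (9) gives
$$\sum_{i\ge0}\zeta_i\psi_i=2\sum_{k\ge0}D'_k\rho^k.$$
Changing all signs preserves a zero sum, so the choice $\zeta_0=1$ loses nothing. By (10), a run exists if and only if
$$\sum_{i\ge0}\zeta_i\psi_i=0\quad\text{for some signs }\zeta_i\in\{-1,1\}. \tag{14}$$

*Step 2: Realization.* The sequence $\psi$ is nonzero. Its generating function is rational over $\mathbb Q$, with denominator dividing $(1-\rho X^{m_0})(1-\rho^2X^{m_0})$. So we can compute a minimal rational realization $\psi_i=\xi^{\mathsf T}F^i\eta$, in which $F$ is stable and $(F,\eta)$ is controllable.

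Let $\sum_{i=0}^d\chi_iX^i$ be the characteristic polynomial of $F$. Choose a rational $\mu<1$, larger than the spectral radius of $F$, such that
$$\sum_{i=0}^d\chi_i\zeta_i\mu^{2i}\ne0\quad\text{for all signs }\zeta_0,\ldots,\zeta_d. \tag{15}$$
This excludes only the roots of finitely many nonzero polynomials. Define
$$A=\begin{bmatrix}F/\mu&0\\0&\mu\end{bmatrix},\qquad B=\begin{bmatrix}\eta&\eta\\1&-1\end{bmatrix}.$$
The matrix $A$ is stable. A schedule is now a sign sequence, and its state column at lag $i$ is $(\mu^{-i}F^i\eta,\ \zeta_i\mu^i)$.

The first $d+1$ columns are independent for every schedule. Indeed, suppose that $(z,z')$ is orthogonal to all of them. Multiply the $i$th equation by $\chi_i\mu^i$ and sum. The Cayley–Hamilton theorem and (15) give $z'=0$. Controllability then gives $z=0$.

*Step 3: Choice of coordinates.* The upper-left block $Y$ of the state Gramian does not depend on the schedule. It is positive definite, and it is rational because it is the unique solution of a rational Lyapunov equation.

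Change the first $d$ coordinates by a rational matrix whose first row is $\xi^{\mathsf T}$ and whose other rows form a basis of $\{z:z^{\mathsf T}Y\xi=0\}$. The first row of the Gramian becomes
$$(\theta,\ 0,\ldots,0,\ v),\qquad\theta=\xi^{\mathsf T}Y\xi>0,\qquad v=\sum_i\zeta_i\psi_i.$$
There are finitely many choices for the first $d+1$ columns. So we can compute a rational $\delta>0$ such that every Gramian is at least $\delta I$ in these coordinates. Multiply all coordinates except the first by a rational $\kappa$ with $\kappa^2\delta\ge\theta$, and take $C=I$.

If $v=0$, the Gramian is block diagonal with smallest eigenvalue $\theta$. If $v\ne0$, the vector $e_1$ has Rayleigh quotient $\theta$ but is not an eigenvector, so $\lambda_{\min}(M_\sigma)<\theta$. Hence some schedule has $\lambda_{\min}(M_\sigma)\ge\theta$ if and only if (14) holds.

Finally, let $C$ select the first and last coordinates. The output Gramian is positive definite, has fixed rational diagonal entries $\theta$ and $\theta'=\kappa^2/(1-\mu^2)$, and has off-diagonal entry $\kappa v$. Each of the conditions $\det M_\sigma\ge\theta\theta'$ and $\operatorname{Tr}M_\sigma^{-1}\le1/\theta+1/\theta'$ is therefore equivalent to $v=0$. This proves Part 2. ∎
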